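# Curvature from Connectivity

Claude

*Autonomous unpublished manuscript*

## Sharp depth thresholds for graph convolutions on random meshes

**Abstract.** Gauge Equivariant Mesh CNNs (GEM-CNNs) were introduced because graph convolutional networks (GCNs) are not given the geometry of a mesh. We determine what this costs on the Delaunay mesh of a smooth closed surface, sampled by a Poisson process of constant intensity $n$, when the input features are constant. For $\alpha<1/3$, no network that sees only the graph within $n^\alpha$ hops can distinguish any two surfaces as $n\to\infty$. For $\alpha>1/3$, an ordinary GCN of depth $n^\alpha$ and unrestricted width recovers the Gaussian curvature at every vertex. More generally, the threshold for invariants of $m$ derivatives of the metric is $\alpha=m/(2m+2)$. On embedded surfaces with bounded principal curvatures, one fixed GEM-CNN, with its output multiplied by $n$, recovers the curvature at a given point to any prescribed accuracy and confidence.

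## 1 Introduction

Convolutional networks on meshes come in two main kinds. A graph convolution treats all neighbours of a vertex alike and needs only the list of edges. A geometric convolution also uses the directions of the edges. The GEM-CNN of de Haan et al. (2021) is designed to isolate this difference: it is a GCN with angle-dependent kernels and parallel transport. Its motivation is that passing from a mesh to its graph discards geometry.

For a fixed graph whose vertices are moved around, this is plainly true. Often, however, a mesh is made by sampling a surface and triangulating the sample. The connectivity is then a product of the geometry, and a deep GCN might read the geometry back. *Which geometric quantities can a GCN compute from such a mesh, and how many layers does parallel transport save?*

We answer this for uniformly random Delaunay meshes. Every intrinsic differential invariant that does not depend on orientation can be recovered, but only above a sharp polynomial depth. Curvature appears at depth $n^{1/3}$, its gradient at $n^{3/8}$ and its Hessian at $n^{2/5}$. These thresholds accumulate at the diameter $n^{1/2}$ of the graph. Parallel transport reduces the depth needed for curvature to a constant.

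The difficult direction is that a GCN attains the thresholds. Across $n^{1/3}$ edges, curvature changes distances by about one edge length, far less than the known bounds on the fluctuations of graph distance. We therefore use graph distance only at short range, to build a piecewise flat surface, and then flatten that surface conformally. The error of the construction is a feature field of type $\rho_2$, in the language of de Haan et al. Such a field has mean zero under an isotropic law. We show that this cancellation survives the non-linear flattening and leaves an error of only $n^{o(1)}$ edge lengths.

Sec. 2 states the results and Sec. 3 describes the reconstruction. The proofs are in Appendices A–F.

## 2 Convolutions on Random Meshes

A *surface* $(M,g)$ is a closed, connected, oriented, smooth Riemannian 2-manifold. The vertex set $\mathcal V$ is a Poisson process on $M$ with $n$ points per unit area on average. Three vertices form a face if they lie on the boundary of a geodesic ball with no vertex in its interior. For a sufficiently dense sample in general position, the faces triangulate $M$ and are dual to the Voronoi diagram (Dyer et al., 2008). Let $\mathcal G$ be the graph of their edges, and $p(x)$ the vertex nearest to $x\in M$.

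A GCN alternates ReLUs with convolutions
$$f'_p=b+W_{\rm self}f_p+\sum\nolimits_{q\sim p}W_{\rm neigh}f_q .$$
For $M\subset\mathbb R^3$, a GEM-CNN uses instead
$$f'_p=b+W_{\rm self}f_p+\sum\nolimits_{q\sim p}W_{\rm neigh}(\theta_{pq})\,\rho(g_{q\to p})f_q ,$$
with equivariant kernels, biases on the scalar channels, and the RegularNonlinearity of de Haan et al. As in their paper, faces are flat, vertex normals are area-weighted averages of face normals, and transport is the minimal rotation between two normals. A feature of type $\rho_k$ turns by $k\theta$ under a rotation by $\theta$.

**All networks receive the constant input $1$.** A *graph network of radius $L$* is any rule whose output at $p$ depends only on the isomorphism class of the rooted ball of radius $L$ in $\mathcal G$, and on independent randomness. This includes GCNs of depth $L$, as well as higher-order networks and networks with random identifiers that have this receptive field.

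Let $K$ be the Gaussian curvature. For $m\ge2$ put
$$J_m(x)=(K,\nabla K,\dots,\nabla^{m-2}K)(x),\qquad \alpha_m=\frac m{2m+2}.$$
The jet $J_m$ is taken up to the action of $\mathrm O(2)$, and $J_1$ is empty.

**Theorem 2.1.** *Let $m\ge2$ and $0<\alpha<\alpha_m$. Suppose that $x\in M$ and $x'\in M'$ satisfy $J_{m-1}(x)=J_{m-1}(x')$. Then the total variation distance between the laws of the rooted graph balls of radius $n^\alpha$ at $p(x)$ and $p(x')$ tends to $0$. The same therefore holds for the outputs of any graph networks of that radius.*

For $m=2$ the hypothesis is empty. Below depth $n^{1/3}$, even the sign of the curvature cannot be predicted asymptotically better than by chance.

**Theorem 2.2.** *Let $m\ge2$ and $\alpha>\alpha_m$, and let $\Phi$ be a continuous $\mathrm O(2)$-invariant function of $J_m$. There are GCNs $\Psi_n$ of depth at most $n^\alpha$, not depending on the surface, such that for every surface*
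$$\max_{p\in\mathcal V}\big|\Psi_n(\mathcal G)_p-\Phi(J_m(p))\big|\to0\quad\text{in probability.}$$

Both theorems apply to $|\nabla^{m-2}K|^2$: compare a flat metric with one that equals $e^{2\operatorname{Re}(z^{m-1}\bar z)}|dz|^2$ near $z=0$. So every $\alpha_m$ is an exact threshold.

**Theorem 2.3.** *For every $\eta>0$ there is one GEM-CNN $\Psi$, with features of types $\rho_0$ and $\rho_1$, such that*
$$\limsup_{n\to\infty}\ \mathbb P\big(|n\,\Psi_{p(x)}-K(x)|>\eta\big)\le\eta$$
*for every surface $M\subset\mathbb R^3$ and every $x\in M$ whose principal curvatures lie in $[-1,1]$.*

The proof of Theorem 2.2 also shows that the whole graph determines the metric almost down to the length of an edge.

**Corollary 2.4.** *For every $\eta>0$ there is an estimator, using only $\mathcal G$ and $n$, which on every surface recovers all geodesic distances between vertices to within $n^{-1/2+\eta}$, with probability tending to $1$.*

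## 3 Isotropy & Conformal Charts

Put $h=n^{-1/2}$ and $\lambda=\log n$. From now on the distance $d$ is measured in the metric $ng$, so that the vertices have unit intensity. Around each $x\in M$ there is an isothermal chart with
$$ng=e^{2U(z)}|dz|^2,\qquad U(z)=u(hz),\qquad z(x)=0,\quad u(0)=0. \tag{1}$$
Each derivative of $u$ is bounded uniformly in $x$. We use the chart only where $h|z|=o(1)$. In it, the vertices have intensity $e^{2U}=1+o(1)$.

This explains the exponents. A term of degree $m$ in $u$ changes weighted vertex counts within radius $r$ by about $(hr)^mr^2$, while these counts fluctuate by about $r$. The two are equal at $r=n^{\alpha_m}$. To detect the change, however, a network must first find a conformal chart.

Fix $0<\beta<1/2$ and a small $\varepsilon>0$, and set
$$r=n^\beta,\qquad \ell=\lceil n^\varepsilon\rceil,\qquad R=\ell^{18},\qquad\text{with } R^{10}\le\min\{r,\,1/(hr)\}.$$
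An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. We take unions over polynomially many such events without comment. Constants $c,C$ do not depend on $n$ or on the centre of the chart.

W.o.p., every ball of radius $\lambda/2$ contains a vertex and every ball of radius $\lambda$ contains at most $\lambda^3$ vertices. We call this *regularity*. It implies that edges have length at most $\lambda$. By following Voronoi cells along a geodesic, it also implies that vertices at distance $t$ are joined by at most $C\lambda^3(1+t/\lambda)$ edges.

### 3.1 The coarse mesh

*Colour refinement* starts from a constant colouring. In each round it replaces the colour of a vertex by the pair of that colour and the multiset of neighbouring colours. GCNs can carry it out exactly (App. E).

**Lemma 3.1.** *W.o.p., all vertices have distinct colours after $\ell$ rounds.*

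**Lemma 3.2.** *There is an absolute constant $\gamma>0$ such that, w.o.p., the scaled graph distance $\hat d=d_{\mathcal G}/\gamma$ satisfies $|\hat d-d|\le\ell^{3/4}$ for all pairs with $\min(\hat d,d)\le100\ell$. Consequently $\hat d=(1+o(1))d$ for all pairs with $d\ge\ell$.*

**Lemma 3.3.** *There is an isomorphism-invariant rule, using graph balls of radius $C\ell^{17}$, that selects a set $\mathcal C$ of coarse vertices and a set of coarse faces. W.o.p., in the region $|z|\le4r$ of a chart (1):*

1. *$\mathcal C$ is $\ell/2$-separated and meets every open disc of radius $2\ell$;*
2. *the coarse faces are exactly the Euclidean Delaunay triangles of $\mathcal C$.*

### 3.2 The distortion field

Give each coarse face the side lengths $\hat d$. This produces a piecewise flat surface that is determined by the graph. On each face, let $A$ be the orientation-preserving affine map from the straight triangle in the chart to this flat triangle. Its distortion is the Beltrami coefficient
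$$\mu=\bar\partial A/\partial A .$$
The coarse triangles have angles bounded below, so $|\mu|\le C\ell^{-1/4}\le\delta:=\ell^{-1/5}$. Rotating the configuration by $\theta$ multiplies $\mu$ by $e^{2i\theta}$, so $\mu$ has type $\rho_2$.

Let $\chi$ be a $1/r$-Lipschitz cutoff that equals $1$ for $|z|\le2r$ and $0$ for $|z|\ge3r$. Let $w$ be the principal solution of $\bar\partial w=\chi\mu\,\partial w$, that is, the quasiconformal homeomorphism of $\mathbb C$ solving it with $w(z)=z+O(1/z)$. On $|z|<2r$, it is a conformal chart of the piecewise flat surface. The main estimate says that it nearly equals the true chart.

**Proposition 3.4.** *W.o.p., $|w(z)-z|\le R^4$ for all $|z|\le3r$.*

The bound is an arbitrarily small power of $n$, although $r$ may be almost the diameter of the mesh. This leads to the following estimator.

> **Algorithm 1: Curvature jet at $p$ from the graph**
>
> 1. Identify the vertices by colour refinement. ▷ App. B
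> 2. Select the coarse mesh and give its edges the lengths $\hat d$. ▷ App. C
> 3. Map its part within distance $r$ of $p$ conformally to the plane. ▷ App. D
> 4. Estimate the conformal factor by counting vertices, and differentiate it. ▷ App. E

## 4 Related Work

The expressivity of GCNs is usually measured by colour refinement (Morris et al., 2019; Xu et al., 2019) or by distributed algorithms (Loukas, 2020). These analyses concern functions of the graph itself. Lemma 3.1 is an analogue for meshes of the theorem of Babai et al. (1980) on random graphs.

Several works recover geometry from other random graphs. Dani et al. (2021) and Huang et al. (2025) estimate positions or distances, and van der Hoorn et al. (2020) estimate curvature, all with growing degree. At bounded average degree, Dubin et al. (2026) show that graph distance approximates the Riemannian distance. Calka et al. (2021) find curvature in the expansion of mean characteristics of Poisson–Voronoi cells. We know of no earlier sharp threshold for the radius at which connectivity reveals curvature.

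The work closest to Proposition 3.4 is that of Ivrii & Marković (2019). They prove that circle packings of random Delaunay triangulations converge to conformal maps, and they identify limits of random quasiconformal maps by symmetry. Astala et al. (2022) treat such maps through the Neumann series. Convergence alone gives an error $o(r)$, whereas the thresholds require $n^{o(1)}$. We obtain this by combining the variance argument of Naddaf & Spencer (1998) with the irreducible paths of Bourgain (2018).

The comparison of geodesic and Euclidean Delaunay meshes in App. A follows an idea of Benjamini & Schramm (1998). Stabilising a triangulation by avoiding nearly cocircular points follows Boissonnat et al. (2013).

## 5 Conclusions

On random Delaunay meshes, the graph retains the intrinsic geometry of the surface, and a GCN recovers it one derivative at a time as its depth grows. For curvature, angles and parallel transport replace $n^{1/3+o(1)}$ layers by a constant number.

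These results concern expressivity. Our networks are very wide, and we make no claim about training. The GEM-CNN reads a signal of size $1/n$, so it needs corresponding numerical precision. The lower bound does not apply when coordinates are supplied as input, and the critical cases $\alpha=\alpha_m$ remain open.

## A Geometry of Random Meshes

### A.1 Comparison with the plane

For four points of $\mathbb C$, let $D$ be the determinant with rows $(1,\operatorname{Re}z_i,\operatorname{Im}z_i,|z_i|^2)$. If $abc$ is positively oriented, with circumcentre $o$ and circumradius $\varrho$, then
$$D(a,b,c,q)=2\operatorname{area}(abc)\,(|q-o|^2-\varrho^2). \tag{2}$$
Call four vertices *degenerate* if their mutual distances are at most $10\lambda$ and $|D|\le h^2\lambda^7$. A *hole* is an open Euclidean disc of radius $\lambda$ that contains no vertex.

**Lemma A.1.** *In a chart (1):*

1. *The expected number of degenerate quadruples in a disc of radius $t\ge1$ is at most $h^2t^2\lambda^C$.*
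2. *If there is no hole and no degenerate quadruple within $100\lambda$ of a point, then within $10\lambda$ of it the mesh agrees with the Euclidean Delaunay triangulation.*

*Proof.* By (2), $|D|$ is at least $\frac12|a-b||b-c||c-a|$ times the distance from $q$ to the circumcircle. The reciprocal of this triple product is locally integrable in $(b,c)$. Integrating over $q$, then over $b,c$, then over $a$ proves the first claim.

The geodesic equation $z''=-2\,\partial U\,(z')^2$ gives
$$\exp_y(v)=y+v-\partial U(y)v^2+O(h^2|v|^3)=y+\frac{v}{1+\partial U(y)v}+O(h^2|v|^3).$$
Möbius maps preserve circles. A geodesic circle of radius at most $2\lambda$ therefore lies within $Ch^2\lambda^3$ of a Euclidean circle.

So for each mesh face $abc$ there is a function $P(z)=|z-o'|^2-\varrho'^2$ with $|P|\le Ch^2\lambda^4$ at $a,b,c$, and $P\ge-Ch^2\lambda^4$ at every vertex. The last column of $D$ may be replaced by $P$. For any other vertex $q$ within $2\lambda$ of $a$, this gives
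$$D(a,b,c,q)=2\operatorname{area}(abc)P(q)+O(h^2\lambda^6)\ge-Ch^2\lambda^6 .$$
The quadruple is not degenerate, so $D>0$, and $q$ lies outside the Euclidean circumdisc. As there are no holes, this disc has radius at most $\lambda$, and hence it is empty. Thus every mesh face is a Euclidean Delaunay face.

For the converse, take a partition of unity $(\varphi_p)$ subordinate to sufficiently small neighbourhoods of the geodesic Voronoi cells. The map $z\mapsto\sum_p\varphi_p(z)p$ moves points by at most $2\lambda$, so by degree theory its image covers the disc of radius $20\lambda$. The image lies in the straight triangles spanned by mesh faces. Every Euclidean face in that disc is therefore a mesh face. ∎

### A.2 Proof of Theorem 2.1

Choose charts (1) at $x$ and $x'$. Rotate and, if necessary, reflect one of them so that the components of $J_{m-1}$ agree. A polynomial change of coordinate removes from the Taylor series of $u$ all terms $\operatorname{Re}(az^j)$ with $1\le j<m$. The remaining terms of degree below $m$ are divisible by $|z|^2$, and $\Delta$ is injective on such polynomials. The equation $\Delta u=-Ke^{2u}$ therefore determines them recursively from $J_{m-1}$. Hence $u-u'=O(|z|^m)$.

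Put $t=n^\alpha\lambda^2$. Two Poisson processes with intensities $a,a'$ have Hellinger affinity $\exp(-\frac12\int(\sqrt a-\sqrt{a'})^2)$. The total variation distance between the two vertex sets in $|z|\le t$ is thus at most
$$\Big(\int_{|z|\le t}(e^U-e^{U'})^2\Big)^{1/2}\le Ch^mt^{m+1}\to0 .$$
Couple them so that they agree with probability $1-o(1)$. Since $h^2t^2\lambda^C\to0$, Lemma A.1 shows that, with probability $1-o(1)$, both meshes equal the same Euclidean triangulation on $|z|\le t/2$. By regularity, this disc contains both graph balls and the roots. The roots coincide with probability $1-o(1)$, because the point nearest to the origin is almost surely unique in the limiting planar process. ∎

### A.3 Proof of Lemma 3.2

We use Theorem 1 and Corollary 2 of Pimentel (2011) with unit passage times. In the planar Poisson–Delaunay graph of intensity one, let $T_t$ be the graph distance between the vertices nearest to two fixed points at distance $t$. There are $\gamma,c>0$ such that, for large integers $t$,
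$$\mathbb P(|T_t-\gamma t|>t^{3/5})\le e^{-t^c}.$$
Apply this to a polynomially large, dense family of pairs with $t\ge\ell^{1/2}$. Regularity handles rounding and shorter distances. In the plane, w.o.p., it follows that $\big|\hat d(p,q)-|p-q|\big|\le\ell^{0.7}$ for all vertices within $\ell^{1.1}$ of the origin.

On $|z|\le\ell^2$, the likelihood ratio of intensity $e^{2U}$ to intensity one has second moment $\exp\int(e^{2U}-1)^2\le2$. By Cauchy–Schwarz, the same estimate holds w.o.p. for the Euclidean Delaunay graph of our vertices.

The probability of $k$ disjoint degenerate quadruples in this disc is at most $(h^2\ell^4\lambda^C)^k$. So w.o.p. all degenerate quadruples lie in $O(\lambda)$ discs of radius $C\lambda$. By Lemma A.1, the two graphs then differ in at most $\lambda^C$ edges. Each such edge is bridged by $C\lambda^3$ edges of the other graph, so the distances differ by at most $\lambda^C$. By regularity, all paths involved stay in the disc, and $\hat d\le100\ell$ implies $d\le C\lambda\ell$.

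Letting the centre range over a 1-net of $M$ proves the first claim. The second follows by cutting geodesics and shortest graph paths into pieces of length about $\ell$. ∎

## B Identifying the Vertices

We prove Lemma 3.1.

**Pockets.** Fix a maximal 3-separated set of *sites* in $M$, normal coordinates at each site, and a small absolute constant $a>0$. Around each site, fix an equilateral triangle of circumradius $1/10$. The site is a *pocket* if its unit ball contains exactly one vertex within $a$ of each corner, and all its other vertices lie within $a$ of the site. We call the first three vertices the *corners* and the others the *filling*.

Any ball that meets the central disc of radius $a$ and leaves the unit ball has a corner in its interior. Faces with a vertex outside the unit ball therefore neither involve the filling nor depend on it. The filling only subdivides the triangle of corners.

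A *switch* is a pocket whose filling is empty (*off*) or a single vertex (*on*). That vertex has degree three, and adding it does not change other graph distances. Sites are switches independently, each with probability at least $c$. Let $\mathcal V_0$ be the vertex set with all switches turned off. Given $\mathcal V_0$, the switches are on independently, with probabilities in $[c,1-c]$.

**Distant vertices have different colours.** Condition on $\mathcal V_0$. W.o.p. it is regular and every ball of radius $\lambda$ contains a switch. Let $p,q\in\mathcal V_0$ satisfy $d(p,q)\ge\lambda^{20}$, and put $t=\lceil\lambda^{13}\rceil$.

Follow a minimising geodesic of length $\lambda^{10}$ from $q$, and choose a nearby switch after each step of length $\lambda$. The graph distances from $q$ to these switches start at $O(\lambda^3)$, change by $O(\lambda^3)$ at each step, and end above $c\lambda^9$. We can thus select at least $\lambda^5$ switches at distinct graph distances, all below $t-1$. Their graph distances from $p$ exceed $t$. Condition on all other switches, which fixes the colour of $p$ in round $t$.

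The colour of $q$ in round $t$ determines the selected switches. Indeed, if the nearest switch at which two settings differ has graph distance $j$, then the settings give different numbers of walks of length $j+1$ from $q$. These numbers are determined by the colour. So $p$ and $q$ have the same colour with probability at most $(1-c)^{\lambda^5}$. W.o.p., no such pair has the same colour.

**Some triangles have unique colours.** Put $k=\lceil\sqrt\lambda\rceil$. Consider a filling with a hub at the site and three short arcs of the circle of radius $a/2$, one facing each corner. The arcs carry $k$, $2k$ and $3k$ equally spaced vertices.

Two consecutive vertices of an arc span a face with the hub, and another with the corner that they face. In both cases the circumdisc meets the small circle only in the gap between them, and it avoids all other vertices. The margins are at least $ck^{-2}$. So these faces persist in the metric of $M$, even if each vertex of the filling moves by $k^{-10}$. Such a pocket occurs with probability at least $k^{-Ck}=n^{-o(1)}$.

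The interior vertices of the arcs have degree four, and the endpoints have degree at most ten. The hub has degree $6k+O(1)$. The corners gain $k+O(1)$, $2k+O(1)$ and $3k+O(1)$ neighbours from the filling.

Call the pocket a *beacon* if, in addition, every ball of radius $k^{1/4}$ centred within $3\lambda^{20}$ of it contains between $1$ and $k^{3/4}$ vertices outside the filling. This has conditional probability $1-o(1)$. With the filling removed, all degrees within $2\lambda^{20}$ are then $O(k^{3/4})$. The hub and the three corners therefore have degrees that are unique within distance $\lambda^{20}$.

By the previous step, and because vertices outside $\mathcal V_0$ have degree three, these four vertices have globally unique colours in round $t$. One round later, the filling is a union of colour classes. Beacon events at sites $10\lambda^{20}$ apart are independent, so w.o.p. every vertex lies within $\ell^{1/2}$ of a beacon.

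**Unique colours spread.** Kiefer et al. (2019) deduce the following from Tutte's embedding theorem. If three vertices of one face of a 3-connected planar graph are given unique colours, then colour refinement makes all colours unique. This takes at most as many rounds as there are vertices.

The closed neighbourhood of a mesh vertex induces a planar graph with $O(\lambda^3)$ vertices. It is 3-connected because it contains a spanning wheel. Moreover, refinement on $\mathcal G$ is at least as fine as refinement on any subgraph induced by a union of colour classes.

Apply this first to the closed neighbourhood of a corner of a beacon, with the filling removed. There the three corners form a face. We obtain a face of the full mesh whose vertices have unique colours. Whenever a face has this property, every face that shares a vertex with it has the property $O(\lambda^3)$ rounds later. All colours are therefore unique after $t+C\lambda^6\ell^{1/2}\le\ell$ rounds. ∎

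## C Building the Coarse Mesh

We prove Lemma 3.3. Assume regularity and the conclusions of Lemmas 3.1 and 3.2. Up to distance $100\ell$, the Euclidean distances in the chart then differ from $\hat d$ by at most $2\ell^{3/4}$.

**Labels.** We use the colour reduction of Linial (1992). Encode the isomorphism class of the rooted ball of radius $\ell$ at $p$ by $\ell^5$ bits. Read these as the coefficients of a polynomial $P_p$ over a prime field of size between $\ell^8$ and $2\ell^8$. By Lemma 3.1, the polynomials are distinct.

At most $\ell^3$ other vertices $q$ satisfy $\hat d(p,q)\le100\ell$. So there is a least $s$ with $P_p(s)\ne P_q(s)$ for all of them. Give $p$ the label $(s,P_p(s))$. There are at most $4\ell^{16}$ labels, and vertices with $\hat d\le100\ell$ have different labels. In an arbitrary graph, a vertex at which this procedure fails gets no label and is never selected.

**Vertices.** Process the labels in order. Add $p$ to $\mathcal C$ unless one of the following holds:

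- some vertex selected earlier has $\hat d<\ell$ from $p$;
- $p$ and three vertices selected earlier have mutual $\hat d\le8\ell$, and their $4\times4$ matrix $(\hat d^{\,2})$ has determinant of modulus below $c_0^2\ell^8$.

The absolute constant $c_0$ is chosen below. For planar points, $\det(|z_i-z_j|^2)=-4D^2$. Hence $\mathcal C$ is $\ell/2$-separated, and each of its quadruples of diameter at most $7\ell$ satisfies
$$|D|\ge c_0\ell^4/3. \tag{3}$$

Suppose that the disc of radius $2\ell$ around $y$ misses $\mathcal C$. Only boundedly many coarse vertices lie within $10\ell$ of $y$. For any three of them, $D(a,b,c,\cdot)$ is a non-zero polynomial. Separated configurations form a compact set after scaling by $\ell$. So, for an absolute $c_0>0$, some point within $\ell/2$ of $y$ gives all these polynomials modulus at least $c_0\ell^4$. A vertex within $\lambda$ of that point is excluded by neither rule, a contradiction.

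**Faces.** Declare $abc\subset\mathcal C$ a coarse face if the following holds at one of its corners. The coarse vertices within $\hat d\le10\ell$ of that corner include $a,b,c$ and can be placed in the plane so that:

- all their distances are within $\ell^{4/5}$ of $\hat d$;
- $abc$ has an empty circumdisc of radius at most $3\ell$.

For a Delaunay triangle of $\mathcal C$, the true positions are such a placement. Conversely, by compactness, any such placement lies within $o(\ell)$ of an isometric copy of the true one. The triangle has area at least $c\ell^2$, so its true circumradius is at most $(3+o(1))\ell$. By (2) and (3), its true circumdisc is also empty.

Each of the $4\ell^{16}$ stages looks at most $C\ell$ hops away, which gives the stated radius. ∎

## D Bounding the Distortion

We prove Proposition 3.4.

### D.1 A local field

We first define $\mu$ for every configuration. Let $\mu(z)$ be the coefficient of Sec. 3.2 if all of the following hold, and zero otherwise:

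- the disc of radius $R$ around $z$ contains no hole;
- $z$ lies in exactly one straight coarse face with corners within $10\ell$ of $z$;
- the coefficient of that face has modulus at most $\delta$.

W.o.p. this agrees almost everywhere with the earlier definition. Now $|\mu|\le\delta$ always. Since $C\lambda\ell^{17}<R/2$, the value $\mu(z)$ depends only on the vertices within $R$ of $z$.

Tile the plane by square *cells* of side $R$, indexed by $\mathbb Z^2$ with the maximum norm. The restrictions of $\mu$ to two sets of cells at distance at least $3$ are independent.

Put $\nu=\chi\mu$. Let $S$ be the Beurling transform, with kernel $-1/(\pi z^2)$. It is an isometry of $L^2$ and is bounded on $L^s$ for $1<s<\infty$. The principal solution is (Astala et al., 2009, Ch. 5)
$$w(z)=z+\frac1\pi\int\frac{\omega(\zeta)}{z-\zeta}\,dA(\zeta),\qquad \omega=\nu(1+S\omega)=\sum_{j\ge0}(\nu S)^j\nu. \tag{4}$$

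### D.2 The mean

**Lemma D.1.** $\|\mathbb E\omega\|_2\le R^3\lambda^C$.

*Proof.* Define $Y_0=\nu$ and $Y_{k+1}=\nu S(Y_k-\mathbb EY_k)$. By induction,
$$(\nu S)^j\nu=(Y_j-\mathbb EY_j)+\sum_{k\le j}(\nu S)^{j-k}\,\mathbb EY_k .$$
The $j$-th term of (4) has norm at most $C\delta^jr$. Since $\delta$ is a negative power of $n$, the terms beyond a fixed index sum to $O(1)$. It therefore suffices to show, for each fixed $k$, that
$$\|\mathbb EY_k\|_2\le C_kR^3\lambda^k. \tag{5}$$

*Expansion into paths.* Truncate the kernel of $S$ to $|z|\le6r$. This does not change $Y_k$, because $\nu$ is supported in $|z|\le3r$. For cells $Q,Q'$ we have
$$\|1_QS1_{Q'}\|_{L^2\to L^2}\le C(1+|Q-Q'|)^{-2}.$$
For a path of cells $\pi=(Q_0,\dots,Q_k)$, let $\pi'=(Q_1,\dots,Q_k)$ and define
$$Y_{(Q_0)}=1_{Q_0}\nu,\qquad Y_\pi=1_{Q_0}\nu S(Y_{\pi'}-\mathbb EY_{\pi'}).$$
Then $Y_k=\sum_\pi Y_\pi$, where only steps of length $O(r/R)$ occur, and always
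$$\|Y_\pi\|_2\le C_kR\,a(\pi),\qquad a(\pi):=\prod_{i=1}^k(1+|Q_i-Q_{i-1}|)^{-2}.$$

Call $\pi$ *reducible* if, for some $i\ge1$, the sets $\{Q_0,\dots,Q_{i-1}\}$ and $\{Q_i,\dots,Q_k\}$ are at distance at least $3$. In that case, condition on the field in the first set. The centred term belonging to $(Q_i,\dots,Q_k)$ has conditional mean zero, and each further step of the recursion preserves this. So $\mathbb EY_\pi=0$.

Let $|\pi|$ be one plus the length of the longest step. We claim that, for fixed $Q_0$,
$$\sum_{\pi\ \rm irreducible}a(\pi)\,|\pi|\le C_k\lambda^k. \tag{6}$$
Some cell before the longest step lies within distance $2$ of some cell after it. The other steps therefore determine the longest one up to $C_k$ choices. Its factor in $a(\pi)$ absorbs $|\pi|$, and each other step sums to $O(\lambda)$. This proves (6).

*Comparison with an isotropic field.* Fix $Q_0$, with centre $z_0$. Apply the rule that defines $\mu$ to a planar Poisson process of constant intensity $e^{2U(z_0)}$ and its Euclidean Delaunay graph. Call the result $\tilde\mu$. Put $\tilde\nu=\chi(z_0)\tilde\mu$, and define $\tilde Y_k$ and $\tilde Y_\pi$ from $\tilde\nu$ with the truncated kernel.

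The law of $\tilde\nu$ is invariant under translations and under the action $f\mapsto e^{2i\theta}f(e^{-i\theta}\,\cdot)$. The map $(f,f')\mapsto f\,Sf'$ commutes with both. By induction, $\mathbb E\tilde Y_k$ is a constant that is fixed by multiplication with every $e^{2i\theta}$. Hence
$$\mathbb E\tilde Y_k=0 .$$
Reducible paths contribute nothing to this mean either.

Couple the two Poisson processes so that their symmetric difference has intensity $|e^{2U(z)}-e^{2U(z_0)}|\le Ch|z-z_0|$. By Lemma A.1, $\mu(z)=\tilde\mu(z)$ whenever the processes agree within $R$ of $z$ and have no degenerate quadruple there. All cells of $\pi$ lie within $C_kR|\pi|$ of $z_0$. Accounting for the cutoff, the intensity and the degenerate quadruples in turn, we get
$$\mathbb E\sup_{Q_0\cup\dots\cup Q_k}|\nu-\tilde\nu|\le C_k\big(R|\pi|/r+hR^3|\pi|+h^2R^2\lambda^C\big)\le C_kR^3|\pi|/r .$$
Replacing one factor at a time in the recursion gives
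$$\|\mathbb EY_\pi-\mathbb E\tilde Y_\pi\|_2\le C_kR^4a(\pi)|\pi|/r .$$
Summing over irreducible paths and using (6) yields $\|1_{Q_0}\mathbb EY_k\|_2\le C_kR^4\lambda^k/r$. Only $O(r^2/R^2)$ cells meet the support of $\chi$, so (5) follows. ∎

### D.3 The fluctuations

From here on, $S$ is not truncated. Fix $s>2$, independent of $n$, with $r^{2/s}\le R$. For large $n$ we have $\delta\|S\|_{L^s\to L^s}\le1/2$. Thus, for every configuration,
$$\|\omega\|_s+\|S\omega\|_s\le CR. \tag{7}$$

Fix $|z|\le3r$. Let $k_z(\zeta)=1/(\pi(z-\zeta))$ for $1\le|z-\zeta|\le6r$, and zero otherwise. Put $Z=\int k_z\omega$. By (7) and Hölder's inequality, $|w(z)-z-Z|\le CR$. Since $\|k_z\|_2^2\le C\lambda$, Lemma D.1 gives $|\mathbb EZ|\le R^3\lambda^C$.

Change the vertices in one cell $Q$ arbitrarily, and mark the new quantities with primes. The difference $\nu-\nu'$ is supported in the block $3Q$ of nine cells. By (4),
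$$\omega-\omega'=(1-\nu S)^{-1}\big[(\nu-\nu')(1+S\omega')\big].$$
The kernel of $S$ is even, so
$$Z-Z'=\int\psi\,(\nu-\nu')(1+S\omega'),\qquad \psi=(1-S\nu)^{-1}k_z .$$
The function $\psi$ does not depend on the change, and $\|\psi\|_2^2\le C\lambda$. By (7), $\|1+S\omega'\|_{L^2(3Q)}\le CR^2$. Therefore, for every configuration,
$$\sum_Q\ \sup_{\text{changes in }Q}|Z-Z'|^2\le CR^4\lambda=:v .$$

A real function of independent variables that satisfies such a bound exceeds its mean by $t$ with probability at most $e^{-t^2/(2v)}$ (Boucheron et al., 2013, Theorem 6.7). Applied to $\pm\operatorname{Re}Z$ and $\pm\operatorname{Im}Z$, this gives $|Z-\mathbb EZ|\le R^2\lambda^2$ w.o.p.

Take a union over $z$ in a unit grid. By (7) and the Hölder continuity of the Cauchy transform of an $L^s$ function, $w(z)-z$ varies by at most $CR$ on each unit square. The total error is $R^3\lambda^C\le R^4$. ∎

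## E Estimating the Metric

### E.1 The estimator

Let $p$ be a vertex. For the analysis, use a chart (1) centred at a point of a fixed 1-net within distance $1$ of $p$. W.o.p. the preceding results hold in all these charts.

Glue the coarse faces whose corners lie within $\hat d\le r$ of $p$, as flat triangles with side lengths $\hat d$. Let $o$ be a coarse vertex nearest to $p$ in $\hat d$, and let $\Omega$ be the component of the interior that contains $o$. Choose a coarse vertex $o'$ with $r/11\le\hat d(p,o')\le r/9$.

Choose an injective conformal map $F:\Omega\to\mathbb C$, of either orientation, with $F(o)=0$ and $|F(o')|=1$. Such maps exist, since an affine function of $w$ is one. For each vertex $q$ with $\hat d(p,q)\le r/2$, let $\xi_q$ be the image under $F$ of a nearest coarse vertex.

Fix $J$ with $\ell^J\ge r$. Fix a smooth kernel $\kappa$, supported in the unit disc, with integral one and vanishing moments of orders $1,\dots,J$. Define
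$$\hat\sigma(\xi)=(\ell/r)^2\sum_q\kappa\big(\ell(\xi-\xi_q)\big).$$
All of this depends only on the rooted graph ball of radius $Cr$. We make the choices once for each isomorphism class.

### E.2 Its error

In the chart, $\Omega$ contains the disc of radius $0.9r$. After conjugating $F$ if necessary, we have $F=f(w/r)$ with $f$ univalent on the disc of radius $0.8$. By Koebe's theorems and the normalisation, $|f'|$ lies between absolute positive constants on the disc of radius $0.7$, and each higher derivative is bounded there. Also, the image of the disc of radius $1/6$ contains a disc $|\xi|\le4c_1$, with $c_1$ absolute.

In the true conformal coordinate $\xi=f(z/r)$, write $ng=r^2\sigma(\xi)|d\xi|^2$. On $|\xi|\le4c_1$, the function $\sigma$ is bounded below and each of its derivatives is bounded. We claim that, w.o.p.,
$$\|\hat\sigma-\sigma\|_{C^m(|\xi|\le3c_1)}\le\ell^{m+80}/r. \tag{8}$$

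First, Proposition 3.4 gives $\xi_q=f(z(q)/r)+O(R^4/r)$. There are $O(r^2)$ summands, so removing this error changes $\hat\sigma$ by at most $C\ell^{m+3}R^4/r$ in $C^m$.

Second, w.o.p. every dyadic subsquare of $[-r,r]^2$ of side $t\ge1$ has a vertex count within $t\lambda^2$ of its mean. Telescoping over the $O(\lambda)$ dyadic scales gives
$$\Big|\sum_q\varphi(z(q)/r)-\int\varphi(z/r)\,e^{2U}dA\Big|\le Cr\lambda^3\operatorname{Lip}(\varphi)$$
simultaneously for all Lipschitz $\varphi$ supported in the unit disc. This applies even though $f$ is random. Replacing the sum by an integral thus costs at most $C\ell^{m+3}\lambda^3/r$.

Third, the resulting integral is the convolution of $\sigma$ with $\ell^2\kappa(\ell\,\cdot)$. It differs from $\sigma$ by $O(\ell^{-J})$ in $C^m$. Since $R^4=\ell^{72}$, these three bounds prove (8).

### E.3 Proof of Theorem 2.2

The original metric is $g=(hr)^2\sigma|d\xi|^2$. The orthonormal components of $\nabla^jK$ are $(hr)^{-j-2}$ times a smooth function of the derivatives of $\sigma$ up to order $j+2$. Substitute $\hat\sigma$ and evaluate at $\xi=0$, a point at $g$-distance $O(hR^4)$ from $p$. By (8), the error in $J_m(p)$ is at most
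$$\frac{C\ell^{m+80}}{h^mr^{m+1}}+o(1).$$
Choose $\alpha_m<\beta<\min(\alpha,1/2)$, and then $\varepsilon$ small. The error then tends to zero uniformly in $p$, and so does the error in $\Phi$.

It remains to realise the estimator by a GCN. On graphs of degree at most $n$, each round of colour refinement has finitely many possible colours. From one-hot colours, a convolution computes the integer vector $y$ that lists a vertex's own colour and the colour counts of its neighbours. The identity
$$1[y=y_0]=\operatorname{ReLU}(1-\|y-y_0\|_1)$$
shows that two layers compute the next one-hot colouring.

By Lemma 3.1, the colours of round $\ell$ are identifiers. The colour of $p$ in round $\ell+L+1$ then lists the identifiers within distance $L$ of $p$, together with their adjacencies, and so determines the rooted ball. Take $L=Cr$. A last linear layer assigns to each colour its estimate of $\Phi$, or zero if that is undefined. The depth is $O(r)$, which is at most $n^\alpha$ for large $n$, and no weight depends on $M$. ∎

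### E.4 Proof of Corollary 2.4

Use (8) with $m=0$. If $\hat d(p,q)\le cr$ for a small absolute $c$, the shortest paths between $\xi_p$ and $\xi_q$ stay in $|\xi|\le3c_1$. Their distance in the metric $r^2\hat\sigma|d\xi|^2$ is then within $\ell^{81}$ of $d(p,q)$.

Add $\ell^{81}$ to each such estimate and minimise the sum over chains of vertices. The result is at least the true distance. Any minimising geodesic can be followed with $O(1/(hr))$ links, so the excess is $O(\ell^{81}/(hr))$. In the metric $g$ this is $O(\ell^{81}/r)$. Take $\beta$ close to $1/2$, and then $\varepsilon$ small. ∎

## F Curvature from Parallel Transport

We prove Theorem 2.3. Here $\ell$ is a large constant and $n\to\infty$.

**A good event.** Apply Lemmas 3.1 and 3.2 to a flat torus at intensity about $\ell^{1/\varepsilon}$. Locally, its mesh is the planar Poisson–Delaunay mesh. In the plane, regularity and the conclusions of both lemmas therefore hold within distance $\ell^2$ of the origin, with $\lambda=O(\log\ell)$ and with probability tending to one as $\ell\to\infty$.

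By Lemma A.1, the mesh of $M$ in any fixed window around $x$ converges in total variation to the planar one. So for large $\ell$ these properties hold around $x$ with limiting probability at least $1-\eta/2$. At the cost of another $\eta/2$, all face angles in the window have sine at least some $s_0>0$. Neither $\ell$ nor $s_0$ depends on $M$.

**Holonomy.** In our units, the principal curvatures near $x$ are at most $2h$ in modulus. An edge $e$ therefore has a component $O(h|e|^2)$ along the surface normal at either endpoint. Apply this to the two edges at the largest angle of a face. The sine of that angle is the longest side divided by the circumdiameter, which is $O(\lambda)$. Hence face normals, and with them vertex normals, lie within $Ch\lambda$ of the nearby surface normals.

The minimal rotation between two normals is parallel transport along a great arc of the unit sphere. The holonomy $H_T$ around a positively oriented face $T$ is therefore the signed area of the spherical triangle of its three vertex normals.

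Let $\mathcal F$ be the set of faces whose corners lie within $\hat d\le\ell$ of $p(x)$. It has area $\pi\ell^2+O(\ell^{7/4})$ and $O(\lambda\ell^{7/4})$ boundary edges. Replace the vertex normals by the surface normals. By Stokes' theorem, the total signed area changes by one quadrilateral per boundary edge, each of area $O(h^2\lambda^2)$. After the replacement, the spherical triangle of $T$ has signed area $h^2K(x)\operatorname{area}(T)+o(h^2)$. Therefore
$$\frac n{\pi\ell^2}\sum_{T\in\mathcal F}H_T=K(x)+O(\lambda^3\ell^{-1/4})+o(1), \tag{9}$$
with an absolute constant in the middle term. Choose $\ell$ so that this term is below $\eta/2$.

**Implementation.** The scalar channels of a GEM-CNN form a GCN, so they can compute one-hot colours as in App. E.3. On the good event, the degrees are bounded in terms of $\ell$, and finitely many channels suffice.

With at least three samples, the RegularNonlinearity maps a feature $(s,v)$ of type $\rho_0\oplus\rho_1$ to
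$$(s,v)\ \text{ if }s\ge|v|,\qquad 0\ \text{ if }s\le-|v|,\qquad(\operatorname{ReLU}s,0)\ \text{ if }v=0 .$$
On the good event we use only these cases, in which it is exactly equivariant. They allow a bounded feature to be multiplied by the indicator of a colour. Since colours are locally unique, the identity kernel can then transport a feature along any prescribed sequence of colours.

For each ordered triple of colours $(a,b,c)$, proceed as follows.

1. Apply a $\rho_0\to\rho_1$ kernel to the indicator of $b$. At $a$, this produces the unit vector $e$ that points to $b$.
2. Transport $e$ along $a\to b\to c\to a$ and subtract $e$. The result is $(e^{iH}-1)e$, where $H$ is the holonomy of the loop.
3. Send this vector to $b$ with the $\rho_1\to\rho_0$ kernel that reads the component perpendicular to the edge. Up to a fixed sign, this gives $H(1+o(1))=H+o(h^2)$.
4. In the same way, read at $b$ the unit vector that points from $a$ to $c$. This gives the signed sine of the angle at $a$, up to $o(1)$. On faces its modulus exceeds $s_0/2$, so two ReLUs turn it into an exact indicator of positive orientation.

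A 3-cycle $abc$ is a face exactly when the neighbours of $a$ other than $b,c$ induce a connected graph. A later colour of $p(x)$ therefore determines which triples belong to $\mathcal F$, and a path from each of them to $p(x)$. Send the holonomies of the positively oriented triples along these paths and add them. Each face is counted three times, so divide by $3\pi\ell^2$.

The network has depth $O(\ell)$, and none of its weights depends on $n$ or $M$. By (9), it has the required accuracy. ∎
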